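# Why Influence Functions Track and Underestimate Group Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions make large errors when a constant fraction of the training data is removed. Koh, Ang, Teo and Liang (2019) nevertheless observed that predicted effects correlate strongly with actual effects and almost always underestimate them, and asked which property of the data is responsible. We show that high dimension and concentration of measure suffice. For well-specified logistic regression with features that satisfy a Poincaré inequality, the actual effect of a group on a typical test prediction is asymptotically an explicit multiple of its influence. The multiple exceeds one and does not depend on the test point. This covers six of the seven group constructions in their study and needs no regularization. For groups selected by influence itself, the multiple is also independent of the feature distribution. The main step, valid for general smooth convex losses and arbitrary labels, reduces retraining to a population problem with one additional Gaussian feature.

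## 1 Introduction

Influence functions (Hampel, 1974; Koh and Liang, 2017) predict how a model responds to the removal of training points by differentiating with respect to their weights. The derivative is trustworthy when little weight is removed. In practice it is also applied to whole data sources, clusters and classes, and to the thousands of points that it blames for a given prediction.

Koh et al. (2019) tested this practice by removing up to a quarter of the training set. The errors were large but orderly. Predicted and actual effects were strongly *correlated*, and the former *underestimated* the latter. For test predictions, their theory explained this only for copies of a single point, and they gave counterexamples in general. Why should a first-order approximation err so consistently, so far outside its range of validity?

An error bound cannot answer this question, because the error does not vanish and its sign is part of what needs explaining. We compute the error instead. For concentrated high-dimensional features, we prove that

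$$\text{actual effect}=(C+o(1))\times\text{influence},\qquad C>1,$$

where $C$ depends on how the group was constructed but not on the test point. Proportionality accounts for correlation, $C>1$ accounts for underestimation, and the relative error $1-1/C$ stays bounded away from zero.

The hardest case is a group chosen by its influence on the test point, since it depends on the labels, the fitted model and the test point at once. We show that the test direction then acts as a fresh Gaussian feature, and that the actual effect is determined by the coefficient this feature acquires on retraining. Underestimation becomes an inequality about a two-variable convex program. We prove it for the logistic loss itself, without a Newton approximation, at every signal strength.

Two further results relax the assumptions. One determines the sign of the average effect on an arbitrary training set. The other gives $C$ for Gaussian least squares when the dimension is proportional to the sample size.

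## 2 Background and problem setup

The training points are $(x_i,y_i)$ for $i\le n$, where $x_i=(1,z_i)$ and $z_i\in\mathbb R^d$. A group is a vector $w\in\{0,1\}^n$, containing a fraction $\alpha=\|w\|_1/n$ of the data. Given a loss $\ell(m,y)$ that is convex in $m$, with derivatives $\ell'$ and $\ell''$ in $m$, let

$$\hat\theta(\mathbf 1-w)=\arg\min_\theta\ \sum_i(1-w_i)\,\ell(\theta^\top x_i,y_i)+\tfrac\lambda2\|\theta\|^2 .$$

The *actual effect* of $w$ on a test prediction is $\mathcal I^*(w)=x_{\rm test}^\top\big(\hat\theta(\mathbf 1-w)-\hat\theta(\mathbf 1)\big)$.

### 2.1 Influence functions

Let $g_i$ be the gradient of the $i$th loss and $H$ the Hessian of the full objective, both at $\hat\theta(\mathbf 1)$. The influences of a point and of a group are

$$\mathcal I_i=x_{\rm test}^\top H^{-1}g_i,\qquad \mathcal I(w)=\sum_iw_i\mathcal I_i .$$

Following Koh et al., we call a bound $1\le\mathcal I^*(w)/\mathcal I(w)\le C_{\max}$ a *cone constraint*.

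### 2.2 Data and groups

Except in Section 4.3, the training points and the test point are i.i.d., and

$$d\to\infty,\qquad d/n\to0,\qquad 0\le\lambda=o(\sqrt{nd}).$$

These limits may be approached arbitrarily slowly. Both $\lambda=0$ and $\lambda\asymp d$ are allowed.

**Assumption 1.** The vector $z$ has mean zero and identity covariance. For a constant $K\ge2$, every smooth $F$ satisfies $\operatorname{Var}F(z)\le K\,\mathbb E\|\nabla F(z)\|^2$, and the projection of $z$ on any unit vector has density at most $K$.

When $\lambda=0$, both effects are affine invariant, so the features may be whitened first. The assumption covers independent log-concave coordinates and Gaussian mixtures with a common covariance and bounded separation. It also covers any Lipschitz image of a Gaussian vector, such as the output of a Lipschitz network, plus isotropic Gaussian noise of fixed variance.

Write $\sigma(m)=1/(1+e^{-m})$. Our main result concerns two models.

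- **Logistic regression.** Here $\ell(m,y)=\log(1+e^{-ym})$ and $\Pr(y\mid x)=\sigma(y\theta_*^\top x)$ for $y=\pm1$. We take $\theta_*=(0,\rho\xi)$, with $\rho>0$ fixed and $\xi$ an independent uniform unit vector. The results therefore hold for all but a vanishing fraction of signal directions.
- **Least squares.** Here $\ell(m,y)=(m-y)^2/2$ and $y=\theta_*^\top x-\varepsilon$, with $\|\theta_*\|$ bounded. The noise is independent of $x$ and has a fixed symmetric law with $0<\mathbb E\varepsilon^4<\infty$.

We study three kinds of groups.

- **Feature groups.** The group is any function of the training features and independent randomness, with $\alpha$ bounded away from 0 and 1. This includes shared feature values, feature clusters and random groups.
- **Class groups.** In the logistic model, each point of one class is removed independently with probability $t\in(0,1)$.
- **Influence groups.** Point $i$ is removed if $n\mathcal I_i/\sqrt d>T_i$. The thresholds $T_i\in(0,\infty]$ are i.i.d. with a fixed law and independent of the data. We write $\phi(s)=\Pr(T<s)$ and assume $t=\Pr(T<\infty)>0$.

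A constant threshold removes the most influential points. A threshold that is constant with probability $t$ and infinite otherwise subsamples them, as Koh et al. do with $t\le2/3$. Fixing the size of a class or influence group instead changes $o(n)$ points, which does not affect the proofs. Groups of negative influence are handled by replacing $x_{\rm test}$ with $-x_{\rm test}$.

### 2.3 Relation to prior work

Most theory bounds the approximation error when it is small (Giordano et al., 2019). Rubinstein and Hopkins (2025) obtain rates that are tight up to logarithms for Gaussian logistic regression, when the dimension and group size are well below $\sqrt n$. Zou et al. (2025) and Cui (2026) treat proportional dimension for single points. Saunshi et al. (2022) relate the additivity of random removals to noise stability.

Selection by influence is central to robustness auditing (Broderick et al., 2020), and Hu et al. (2024) exhibit its failures. With one regressor, the least-squares effect is an elementary ratio (see Konrad and Kuschnig, 2026). The closest constant-fraction result is that of Azar et al. (2025), who lower bound the largest group effect in Gaussian least squares. We know of no earlier proof of proportionality or underestimation for constant-fraction, influence-selected groups in logistic regression.

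Our projection lemma follows the line of Diaconis and Freedman (1984) and Hall and Li (1993), with the direction supplied by a data point. For log-concave vectors, its central limit part was studied by Jiang et al. (2019). We derive that part from the Stein kernel construction of Courtade et al. (2019). Using linear conditional means to reduce a convex fit goes back to Li and Duan (1989). The class-group calculation uses the case-control invariance of logistic regression (Prentice and Pyke, 1979).

## 3 Correlation and underestimation on constructed groups

Let $h_i=\ell''(\theta_*^\top x_i,y_i)$. All proofs not given in the text are in Appendix A.

**Theorem 1.** *Under Assumption 1, in either model, $\mathcal I^*(w)/\mathcal I(w)-C\to0$ in probability, with $C$ as follows.*

*(a) For feature groups, $C=\sum_ih_i\big/\sum_i(1-w_i)h_i$. With probability tending to one, this is bounded and bounded away from 1. For least squares it equals $1/(1-\alpha)$.*

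*(b) For class groups, $C=-\log(1-t)/t>1$.*

*(c) For influence groups, $C$ depends only on the law of $T$ and on $\rho$ or the law of $\varepsilon$. It satisfies*

$$1<C\le\frac2{(1-t)^2}\quad\text{(logistic)},\qquad\qquad 1<C\le\frac1{1-t/2}\quad\text{(least squares)}.$$

Section 4.2 gives the exact constant in (c), which is finite even when $t=1$. By comparison, the cone of Koh et al. for test predictions applies to the Newton approximation and to copies of one point, and has $C_{\max}=\|H\|_{\rm op}/\lambda$.

**Corollary 1.** *Take any fixed number of such groups, with all factors at most $C_{\max}$. With probability tending to one:*

1. *Every influence has the sign of its actual effect and is strictly smaller in magnitude.*
2. *The cosine between the list of influences and the list of actual effects is at least $2\sqrt{C_{\max}}/(1+C_{\max})-o(1)$.*
3. *The Spearman correlation equals 1 among class groups with distinct $t$. The same holds among least-squares influence groups with distinct, pointwise ordered $\phi$.*

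For least squares with the experimental parameters of Koh et al. ($\alpha\le1/4$, $t\le2/3$), we can take $C_{\max}=3/2$. The cosine then exceeds $0.97$, even though the actual effect may be up to 50% larger than predicted.

## 4 Theoretical analysis

The proofs for feature and class groups are direct. The Hessian of a feature group is nearly scalar in most directions, and label noise spreads its gradient over all directions. A class group moves only the intercept. This section treats influence groups.

### 4.1 Reducing retraining to one additional feature

The reduction requires neither of our two models.

**Assumption 2.** The function $\ell''$ is continuous, positive, bounded, and Lipschitz in $m$ uniformly in $y$. The quantity $\mathbb E[|y|+|\ell(0,y)|+\ell'(0,y)^4]$ is bounded. The population risk has a minimizer $\theta_*$ of bounded norm.

Let $G\sim N(0,1)$ be independent of $(x,y)$, and define

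$$r=\ell'(\theta_*^\top x,y),\quad \bar h=\mathbb E\,\ell''(\theta_*^\top x,y),\quad \omega=\phi(rG/\bar h),\quad \delta=\mathbb E[\omega rG]/\bar h,$$

$$\mathcal L(\theta,b)=\mathbb E\big[(1-\omega)\,\ell(\theta^\top x+bG,\,y)\big].$$

**Theorem 2.** *Under Assumptions 1 and 2, let $(\bar\theta,b)$ be a bounded deterministic sequence with $\|\nabla\mathcal L(\bar\theta,b)\|\to0$. Then an influence group satisfies*

$$\mathcal I(w)=\sqrt d\,\big(\delta+o_P(1)\big),\qquad \mathcal I^*(w)=\sqrt d\,\big(b+o_P(1)\big).$$

The variable $G$ represents the normalized inner product between a training point and the test point. It carries no information about the label until selection creates some. Neither $\delta$ nor $b$ involves the test point. As the selection rule varies along a one-parameter family, all typical test points therefore trace the same curve of influence against actual effect.

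### 4.2 The relationship between influence and actual effect in the reduced problem

For least squares, $\omega=\phi(\varepsilon G)$ is invariant under $(\varepsilon,G)\mapsto(-\varepsilon,-G)$. Hence $\nabla_\theta\mathcal L(\theta_*,b)=0$ for every $b$, and $\partial_b\mathcal L=0$ gives

$$\delta=\mathbb E[\omega\varepsilon G]>0,\qquad b=\frac{\delta}{1-\mathbb E[\omega G^2]},\qquad 0<\mathbb E[\omega G^2]\le\frac t2. \tag{1}$$

This proves Theorem 1(c) for least squares.

For logistic regression, selection preferentially removes misclassified points, so retraining also rescales the signal by a factor $\beta$. Let $Z\sim N(0,\rho^2)$ and $\Pr(y\mid Z)=\sigma(yZ)$. Put $m=yZ$ and $U=-yG$, so that $U$ is standard normal and independent of $m$. The limiting quantities are

$$\bar h=\mathbb E\sigma'(Z),\qquad \omega=\phi\big(\sigma(-m)U/\bar h\big),\qquad \delta=\mathbb E[\omega\,\sigma(-m)U]/\bar h,$$

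$$J(\beta,b)=\mathbb E\big[(1-\omega)\log(1+e^{bU-\beta m})\big]. \tag{2}$$

**Proposition 1.** *For every $\rho>0$ and every threshold law, $J$ has a unique minimizer $(\beta,b)$, and*

$$0<\delta<b\le 2\delta/(1-t)^2.$$

The logistic constant in Theorem 1(c) is $C=b/\delta$. Deleting points removes curvature, which suggests $b>\delta$. However, retraining also changes the curvature and residual of every remaining point. The proof uses the stationarity equation for $\beta$ to show that these changes never reverse the inequality.

### 4.3 Arbitrary training sets and proportional dimension

The sign of the average effect can be determined with no assumption on the training data.

**Proposition 2.** *Fix any training set, any $\lambda>0$, and a loss $\ell(m,y)=\varrho(ym)$ with $\varrho$ convex, twice differentiable and strictly decreasing. Draw $x_{\rm test}\sim N(0,H/n)$ and remove the points with $\mathcal I_i>\tau_i$, for any fixed thresholds $\tau_i$. Then $\mathbb E\,\mathcal I^*(w)\ge0$.*

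When $d\asymp n$, leverage increases the underestimation.

**Proposition 3.** *Consider least squares without intercept, with $\lambda=0$, nondegenerate centered Gaussian features, Gaussian noise, and any fixed $x_{\rm test}\ne0$. Put $a_i=x_i^\top H^{-1}x_{\rm test}$ and $\hat r_i=\hat\theta(\mathbf 1)^\top x_i-y_i$. Let $w$ be any function of $(a,\hat r)$ that retains $n'\ge d+\epsilon n$ points, for fixed $\epsilon>0$. Let $\Gamma$ be the $2\times2$ Gram matrix of the retained coordinates of $a/\|a\|$ and $\hat r/\|\hat r\|$. Then*

$$\mathcal I^*(w)=\frac{\mathcal I(w)}{\Gamma_{11}-(d/n')\det\Gamma}+O_P\big(\|a\|\|\hat r\|/\sqrt n\big),$$

*and the denominator lies in $(0,1)$.*

For the top $\alpha n$ influences with $\alpha<1/2$, we have $\mathcal I(w)\asymp\|a\|\|\hat r\|$, so the remainder is negligible. Selection favors large $|a_i|$, so $\Gamma_{11}$ has a limit below $1-\alpha$. The factor therefore exceeds the value $1/(1-\alpha)$ in the lower bound of Azar et al. (2025).

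## 5 Discussion

In high dimension, the group constructions studied here behave like copies of a single point: removal rescales the predicted effect by a factor larger than one. The rotations behind the counterexamples of Koh et al. do not affect a typical test prediction to leading order.

Several questions remain. We do not cover the seventh construction, clusters of gradients. Theorem 2 allows misspecified models and unbalanced classes, but Proposition 1 does not. For logistic influence groups, we prove a deterministic limit and a cone constraint, but not that the limiting curve is monotone, and the upper constant is unlikely to be tight. Finally, Assumption 1 excludes well-separated subpopulations, and the logistic case with $d\approx n$ is open.

## A Proofs

### A.1 Notation and standard facts

Limits and $O,o$ bounds on random quantities are in probability. Vectors carry the Euclidean norm, and matrices carry the operator norm unless marked $F$ for Frobenius. We use two classical inequalities.

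- *Association:* two functions of a real random variable that are monotone in the same direction have nonnegative covariance.
- *Anderson's inequality:* $\mathbb Ef(Y+c)\le\mathbb Ef(Y)$ if $f$ and the density of $Y$ are even and nonincreasing on $[0,\infty)$.

The Poincaré inequality bounds every fixed moment of every unit projection of $x$. It also gives $\operatorname{Var}(x^\top Ax)\le4K\|A\|_F^2$. By duality, every scalar random variable $\chi$ satisfies

$$\|\mathbb E[x\chi]\|\le\|\chi\|_{L^2},\qquad \|\mathbb E[(xx^\top-I)\chi]\|_F\le2\sqrt K\,\|\chi\|_{L^2}. \tag{3}$$

If $(x_i,\chi_i)$ are i.i.d. with $\mathbb E\chi^4$ bounded, a variance calculation gives

$$\tfrac1n\textstyle\sum_ix_i\chi_i=\mathbb E[x\chi]+O(\sqrt{d/n}). \tag{4}$$

We also have

$$\sup_{\|e\|=1}\Pr(|e^\top x|\le\eta)=O(\eta^{2/3}). \tag{5}$$

Indeed, use the density bound if the non-intercept part of $e$ has norm at least $\eta^{1/3}$, and Chebyshev's inequality otherwise.

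Finally, let $X_R$ be the matrix with rows $x_i$ for $i\in R$. By Theorem 2 and Example 3 of Adamczak et al. (2011), there is $K'=K'(K)$ such that, with probability tending to one, all nonempty $R$ satisfy

$$\|X_R\|\le K'\sqrt{|R|}\,\log(2n/|R|)+K'(nd)^{1/4}. \tag{6}$$

### A.2 Controlling the empirical Hessians

**Lemma 1.** *Under Assumptions 1 and 2, let $H_R(\theta)=\frac1n\sum_{i\in R}\ell''(\theta^\top x_i,y_i)x_ix_i^\top$.*

*(i) For fixed $\epsilon,B>0$ there is $c>0$ such that, with probability tending to one, $H_R(\theta)\succeq cI$ whenever $|R|\ge\epsilon n$ and $\|\theta\|\le B$.*

*(ii) For any $\eta_n\to0$, we have $H_R(\theta)-H_R(\theta_*)=o(1)$ uniformly over $R$ and $\|\theta-\theta_*\|\le\eta_n$.*

*(iii) $\sup_{|c_i|\le1}\big\|\frac1n\sum_ic_i(x_ix_i^\top-I)\big\|_F^2=o(d)$.*

*Proof.* (i) Slabs have VC dimension $O(d)$. By (5) and uniform convergence, there is $\eta>0$ such that every unit $e$ has $|e^\top x_i|\le\eta$ for at most $\epsilon n/3$ indices. By (6) and Markov's inequality, there is $B'$ such that $|\theta^\top x_i|+|y_i|>B'$ for at most $\epsilon n/3$ indices. At least $\epsilon n/3$ points of $R$ remain, and on these both $\ell''$ and $(e^\top x_i)^2$ are bounded below.

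(ii) The changes in $\ell''$ are bounded. By (6), for each $\eta>0$ they exceed $\eta$ on only $o(n)$ indices. Apply (6) to those indices and to their complement.

(iii) Put $Y_i=x_ix_i^\top-I$ and expand the square. The diagonal terms contribute $O(d^2/n)=o(d)$. The others contribute at most $\|M\|/n$, where $M_{ij}=\langle Y_i,Y_j\rangle1_{i\ne j}$.

The covariance operator of $Y_i$ has norm at most $4K$ and rank $O(d^2)$. Each term of $\mathbb E\operatorname{tr}M^4$ with four distinct indices is the trace of its fourth power, and so is $O(d^2)$. Each of the other $O(n^3)$ terms is at most $\mathbb EM_{12}^4=O(d^4)$, because

$$M_{12}=(x_1^\top x_2)^2-\|x_1\|^2-\|x_2\|^2+d+1.$$

Thus $\|M\|/n=O(\sqrt d+dn^{-1/4})=o(d)$. ∎

Part (i) and convexity give a *localization principle*. Suppose at least $\epsilon n$ points are retained, and the gradient of the retained objective at a bounded $\tilde\theta$, divided by $n$, has norm $\eta=o(1)$. Then the minimizer exists, is unique, and lies within $O(\eta)$ of $\tilde\theta$. In particular, (4) gives $\hat\theta(\mathbf 1)=\theta_*+O(\sqrt{d/n})$.

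### A.2 The test direction as a Gaussian feature

**Lemma 2.** *Let $z'$ be independent of $\zeta=(x,y)$, with mean zero, identity covariance and Poincaré constant at most $K$. Put $v=(0,z')/\sqrt d$ and $u=v^\top x$. Then the conditional law of $u$ given $\zeta$ converges weakly, in probability, to $N(0,1)$. If $F(\zeta,s)$ is bounded and Lipschitz in $s$, uniformly in $\zeta$ and $d$, then*

$$\mathbb E_\zeta F(\zeta,u)=\mathbb EF(\zeta,G)+o(1), \tag{7}$$

$$\mathbb E_\zeta[xF(\zeta,u)]=\mathbb E[xF(\zeta,G)]+v\,\mathbb E[GF(\zeta,G)]+o(1). \tag{8}$$

*Proof.* For a smooth Lipschitz vector field $V$, the Poincaré inequality gives $|\mathbb E\,z^\top V(z)|^2\le Kd\,\mathbb E\|DV\|_F^2$. By the Riesz representation theorem, there is a matrix field $B(z)$ with

$$\mathbb E\,z^\top V(z)=\mathbb E\langle B,DV\rangle,\qquad \mathbb E\|B\|_F^2\le Kd.$$

The variable $\gamma=\operatorname{tr}B/d$ has mean 1, by taking $V(z)=z$, and second moment at most $K$.

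Let $f$ be smooth with bounded derivatives. Taking $V(z)=z'f(u)/\sqrt d$ gives

$$\mathbb E[uf(u)]=\mathbb E[f'(u)\,z'^\top Bz'/d].$$

The variance bound for quadratic forms shows that $z'^\top Bz'/d$ is within $2K/\sqrt d$ of $\gamma$ in $L^2$. By the first inequality in (3), applied to $z'$, the map $z\mapsto\mathbb E[f'(u)\mid z]$ is $O(d^{-1/2})$-Lipschitz. Its variance is therefore $O(1/d)$, so its covariance with $\gamma$ vanishes.

It follows that $\mathbb E[uf(u)-f'(u)]\to0$. Since $\mathbb Eu^2=1$, Stein's characterization shows that $u$ converges in law to $N(0,1)$. The same Lipschitz argument gives $\operatorname{Var}\mathbb E[f(u)\mid z]=O(1/d)$, which proves the conditional statement.

Consequently,

$$\mathbb E_{z'}F(\zeta,u)-\mathbb E_GF(\zeta,G)\to0\quad\text{in }L^2. \tag{9}$$

The map $z'\mapsto\mathbb E_\zeta F(\zeta,u)$ is also $O(d^{-1/2})$-Lipschitz, so (7) holds in $L^2$.

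For (8), mollification and (3) let us assume that $\partial_sF$ is bounded and Lipschitz. The intercept coordinate is (7). For the remaining coordinates, put

$$V(z')=\mathbb E_\zeta[zF(\zeta,u)]-z'\,\mathbb E[\partial_sF(\zeta,G)]/\sqrt d .$$

By (3) and (9), $\mathbb EV=\mathbb E[zF(\zeta,G)]+o(1)$. Moreover,

$$\sqrt d\,DV=\mathbb E_\zeta[(zz^\top-I)\,\partial_sF(\zeta,u)]+\big(\mathbb E_\zeta\partial_sF(\zeta,u)-\mathbb E\,\partial_sF(\zeta,G)\big)I .$$

The first term has bounded Frobenius norm by (3). The scalar in the second tends to zero in $L^2$ by (7). Hence $\mathbb E\|V-\mathbb EV\|^2\le K\,\mathbb E\|DV\|_F^2\to0$. Finally, $\mathbb E\,\partial_sF(\zeta,G)=\mathbb E[GF(\zeta,G)]$. ∎

**Proof of Theorem 2.** Take $z'=z_{\rm test}$, so that $\|v\|\to1$ and $x_{\rm test}/\sqrt d=v+o(1)$.

Given $r$ and $T$, the Gaussian density gives $\Pr(|rG/\bar h-T|\le\eta)\le\min(1,2\eta/T)$. Weak convergence to a Gaussian is uniform over intervals, so Lemma 2 yields

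$$\lim_{\eta\to0}\limsup_n\Pr(|ru/\bar h-T|\le\eta)=0. \tag{10}$$

We will apply (7) and (8) to the three functions

$$\ell''(\theta_*^\top x,y)\,s,\qquad \phi(rs/\bar h)\,rs,\qquad \big(1-\phi(rs/\bar h)\big)\,\ell'(\bar\theta^\top x+bs,y).$$

Each has bounded third moment at $s=u$ and at $s=G$. Truncating, and smoothing $\phi$ using (10), approximates each arbitrarily well in $L^2$ by a function allowed in Lemma 2. By (3), both conclusions survive this approximation. Laws of large numbers below are conditional on the test point.

By Lemma 1(ii), (4) and (8), we have $Hv/n=\bar hv+o(1)$. Since $\bar h$ is bounded below, Lemma 1(i) gives

$$nH^{-1}x_{\rm test}/\sqrt d=v/\bar h+o(1).$$

Put $s_i=n\mathcal I_i/\sqrt d$ and $s_i^0=r_iu_i/\bar h$. Then (6) and Cauchy–Schwarz give $\frac1n\sum_i|s_i-s_i^0|\to0$.

Let $w_i^0=1\{s_i^0>T_i\}$. If $w_i\ne w_i^0$, then $|s_i-s_i^0|>\eta$ or $|s_i^0-T_i|\le\eta$. By (10), $\|w-w^0\|_1=o(n)$. Therefore, by (7),

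$$\mathcal I(w)/\sqrt d=\tfrac1n\textstyle\sum_iw_i^0s_i^0+o(1)=\delta+o(1).$$

Likewise $\alpha=\mathbb E\omega+o(1)\le1/2+o(1)$.

Now consider the normalized gradient of the retained objective at $\bar\theta+bv$. The penalty contributes $o(1)$. Replacing $w$ by $w^0$ costs $o(1)$, by (6) and the moment bound on $\ell'$. By (4) and (8), the gradient equals

$$\nabla_\theta\mathcal L(\bar\theta,b)+v\,\partial_b\mathcal L(\bar\theta,b)+o(1)=o(1).$$

Localization gives $\hat\theta(\mathbf 1-w)=\bar\theta+bv+o(1)$. Since $\bar\theta-\theta_*$ is bounded and deterministic, $v^\top(\bar\theta-\theta_*)\to0$. Hence $\mathcal I^*(w)/\sqrt d=b+o(1)$. ∎

### A.3 Underestimation for the logistic loss

**Proof of Proposition 1.** The weight $1-\omega$ is positive near $(m,U)=(0,0)$, so every half-plane through the origin has positive retained mass. Thus $J$ is strictly convex and coercive.

Put $c_0=(2\pi)^{-1/2}$, so that $\mathbb E[U\mid U>0]=2c_0$. Let $a=|Z|$, $p=\sigma(a)$ and $q=1-p$. Given $a$, the margin $m$ equals $a$ with probability $p$ and $-a$ with probability $q$. The corresponding removal probabilities are

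$$\omega_+=\phi(qU/\bar h)\ \le\ \omega_-=\phi(pU/\bar h)\ \le\ t\,1\{U>0\}.$$

Both are nondecreasing in $U$, and $\omega_+$ is nonincreasing in $a$. With $k_\pm=\mathbb E[U\omega_\pm\mid a]$, we have

$$\bar h=\mathbb E[pq],\qquad \bar h\delta=\mathbb E[pq(k_++k_-)],\qquad 0<\delta\le2c_0. \tag{11}$$

For any $\beta$ and any $b>0$, write $\mu=\beta a$ and $\sigma_\pm=\sigma(bU\mp\mu)$. Differentiating and integrating by parts in $U$ gives $\partial_\beta J=-S$ and $\partial_bJ=bD-N$, where

$$S=\mathbb E\big[a\{p(1-\omega_+)\sigma_+-q(1-\omega_-)\sigma_-\}\big],$$

$$N=\mathbb E\big[U(p\omega_+\sigma_++q\omega_-\sigma_-)\big],\qquad D=\mathbb E\sigma'(\beta Z+bG).$$

By Anderson's inequality, $D\le\mathbb E\sigma'(\mu)$.

*Step 1: if $S=0$, then $\beta\ge1/L$, where $L=\min(2,1+c_0b)$.*

Fix $a$. Let $\tilde{\mathbb E}$ denote expectation under the law of $U$ reweighted by $1-\omega_+$, and put $Q(s)=\tilde{\mathbb E}\sigma(bU+s)$. Since $\sigma'(c)=\sigma(c)\sigma(-c)$, association gives $(\log Q)'(s)\le\tilde{\mathbb E}\sigma(-bU-s)$. Also,

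$$\sigma(c-s)+\sigma(c+s)\le\min\{2,\,1+\max(c,0)/2\},\qquad \tilde{\mathbb E}\max(-U,0)\le2c_0 .$$

Hence $(\log Q)'(s)+(\log Q)'(-s)\le L$. If $\beta<1/L$, it follows that $Q(\mu)/Q(-\mu)<e^a=p/q$ for every $a>0$. Since $\omega_-\ge\omega_+$, this forces $S>0$, which proves the claim.

In Steps 2 and 3, set $b=\delta$ and let $\beta$ minimize $J(\cdot,\delta)$, so that $S=0$. We prove

$$N>\delta\,\mathbb E\sigma'(\mu). \tag{12}$$

This gives $\partial_bJ<0$ at a point where $\partial_\beta J=0$. By convexity, the global minimizer then has $b>\delta$.

*Step 2: the case $\beta\ge1$.*

We have $\sigma(\mu)\ge p$ and

$$p\sigma(-\mu)+q\sigma(\mu)-2\sigma'(\mu)=(\sigma(\mu)-p)(2\sigma(\mu)-1)\ge0.$$

Since $\sigma_\pm>\sigma(\mp\mu)$ for $U>0$, this gives

$$N>2\,\mathbb E[k_+\sigma'(\mu)]+\mathbb E[(k_--k_+)pq].$$

Both $k_+$ and $\sigma'(\beta a)/\sigma'(a)$ are nonincreasing in $a$, the latter because $(\log\sigma')'(s)=-\tanh(s/2)$. Association under the weight $pq=\sigma'(a)$ gives

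$$\mathbb E[k_+\sigma'(\mu)]\ge\mathbb E[k_+pq]\;\mathbb E\sigma'(\mu)/\bar h .$$

Together with $\mathbb E\sigma'(\mu)\le\bar h$ and (11), this proves (12).

*Step 3: the case $\beta<1$.*

Step 1 and (11) give

$$\beta>0,\qquad 1-\beta\le c_0\delta,\qquad \beta^{-2}\le(1+1/\pi)^2<2. \tag{13}$$

Since $S=0$, it suffices to show that $\Xi=N-\delta\,\mathbb E\sigma'(\mu)+c_0S$ is positive. By (11),

$$\Xi=\mathbb E\big[Up\omega_+(\sigma_+-q)+Uq\omega_-(\sigma_--p)\big]-\delta\,\mathbb E[\sigma'(\mu)-pq]+c_0S .$$

In the integrand, the coefficient of $\omega_-$ is $q\{U(\sigma_--p)+c_0a\sigma_-\}$. It is nonnegative for $U>0$. This is clear if $\sigma_-\ge p$. Otherwise $\delta U<(1-\beta)a$, so $U<c_0a$, while $p-\sigma_-\le1/2\le\sigma_-$. We may therefore replace $\omega_-$ by $\omega_+$, obtaining

$$\Xi\ge\mathbb E[U\omega_+(p\sigma_++q\sigma_--2pq)]-\delta\,\mathbb E[\sigma'(\mu)-pq]+c_0\,\mathbb E[a(1-\omega_+)f(\delta U)], \tag{14}$$

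where $f(c)=p\sigma(c-\mu)-q\sigma(c+\mu)$. Define

$$f_0=f(0)=p-\sigma(\mu)>0,\qquad \vartheta=p-q=\tanh(a/2),\qquad \Lambda=\int_0^{\delta U}\sigma'(\mu+c)\,dc .$$

For $c\ge0$ we have $\sigma'(\mu-c)\ge\sigma'(\mu+c)$. Integrating this inequality shows that, for $U>0$,

$$p\sigma_++q\sigma_--2pq\ge\vartheta f_0+\Lambda,\qquad f(\delta U)+f(-\delta U)\ge2f_0,\qquad f(-\delta U)\ge f_0-\vartheta\Lambda .$$

Write $\bar\omega=\mathbb E[\omega_+\mid a]$. Pairing $U$ with $-U$ and using the last two bounds gives

$$\mathbb E[(1-\omega_+)f(\delta U)\mid a]\ge(1-\bar\omega)f_0-\vartheta\,\mathbb E[\omega_+\Lambda\mid a].$$

Also, $\sigma'(\mu)-pq=f_0\,(p+\sigma(\mu)-1)\le\vartheta f_0$. Substituting into (14),

$$\Xi\ge\mathbb E\big[f_0\{c_0a(1-\bar\omega)-\vartheta(\delta-k_+)\}\big]+\mathbb E\big[\omega_+\Lambda(U-c_0a\vartheta)\big]. \tag{15}$$

Association on $\{U>0\}$ gives $k_+\ge2c_0\bar\omega$, and hence $\delta-k_+\le2c_0(1-\bar\omega)$. Since $\vartheta\le a/2$, the first term of (15) is nonnegative.

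For the second term, association again gives $\mathbb E[\omega_+\Lambda U]\ge2c_0\,\mathbb E[\omega_+\Lambda]$. For $c\ge0$, concavity and monotonicity of $\tanh$ give $\vartheta\le\beta^{-1}\tanh((\beta a+c)/2)$. Integrating by parts, for every $A>0$,

$$\int_0^Aa\vartheta\,\sigma'(\beta a+c)\,da\le-\frac1\beta\int_0^Aa\,\sigma''(\beta a+c)\,da\le\frac1{\beta^2}\int_0^A\sigma'(\beta a+c)\,da .$$

For fixed $U$, the product of $\omega_+$ and the density of $a$ is nonincreasing, so it is a mixture of indicators of intervals $[0,A]$. Hence $\mathbb E[\omega_+\Lambda a\vartheta]\le\beta^{-2}\,\mathbb E[\omega_+\Lambda]$. By (13),

$$\Xi\ge c_0(2-\beta^{-2})\,\mathbb E[\omega_+\Lambda]>0.$$

This completes the proof that $b>\delta$.

*Step 4: the upper bound.*

Now let $(\beta,b)$ be the global minimizer, so that $bD=N$. Put

$$N^\circ=\mathbb E[k_+p\sigma(-\mu)+k_-q\sigma(\mu)].$$

The variable $U\{\sigma(bU-\beta m)-\sigma(-\beta m)\}$ is nonnegative and has mean $bD$. Hence $N-N^\circ\le t\,bD$, which gives $(1-t)bD\le N^\circ$. It remains to show that $N^\circ\le2\bar h\delta$ and $D\ge(1-t)\bar h$.

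If $\beta\ge1$, the first claim follows from $\sigma(-\mu)\le q$ and $\sigma(\mu)\le2p$. Otherwise $1/2\le\beta<1$ by Step 1. Then $p\le\frac32\sigma(\mu)$, and the nonincreasing density of $a$ gives $\mathbb E\sigma'(\mu)\le\bar h/\beta\le2\bar h$. The association inequality of Step 2 reverses, so $\mathbb E[k_+\sigma'(\mu)]\le2\,\mathbb E[k_+pq]$. Therefore

$$N^\circ\le\mathbb E[(3k_++k_-)pq]\le2\bar h\delta.$$

For the second claim, put $V=\beta Z+bG$ and $\nu=|V|$. Write $Z=\kappa V+Z'$, where $\kappa>0$ and $Z'$ is a centered Gaussian independent of $V$. Anderson's inequality gives $\bar h\le\mathbb E\sigma'(\kappa\nu)$, which settles the case $\kappa\ge1$.

Suppose $\kappa<1$. The identity $\beta\,\partial_\beta J+b\,\partial_bJ=0$ reads $\mathbb E[(1-\omega)\,yV\sigma(-yV)]=0$. We have $1-t\le1-\omega\le1$, and $\Pr(yV>0\mid\nu)=\mathbb E_{Z'}\sigma(\kappa\nu+Z')\le\sigma(\kappa\nu)$. Consequently,

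$$\mathbb E\big[\nu\sigma(\nu)\sigma(-\kappa\nu)\,\{e^{-(1-\kappa)\nu}-(1-t)\}\big]\ge0 .$$

The weight here is $\sigma'(\kappa\nu)$ times the increasing function $\nu\sigma(\nu)/\sigma(\kappa\nu)$, and the expression in braces is decreasing. By association, the inequality also holds with weight $\sigma'(\kappa\nu)$. Finally, $\sigma'(\nu)\ge\sigma'(\kappa\nu)e^{-(1-\kappa)\nu}$, so

$$D\ge(1-t)\,\mathbb E\sigma'(\kappa\nu)\ge(1-t)\bar h.\qquad∎$$

### A.4 The three group constructions

Write $\Delta=\hat\theta(\mathbf 1-w)-\hat\theta(\mathbf 1)$ and $\Delta_{\rm inf}=H^{-1}\sum_iw_ig_i$. Both models satisfy Assumption 2. In the logistic model we condition on $\xi$.

**Proof of Theorem 1(a).** Condition on the training features and on $w$. For weights $s$, put

$$A_s=\tfrac1n\textstyle\sum_is_ih_ix_ix_i^\top,\qquad S_s=\tfrac1n\sum_is_ir_ix_i .$$

The $h_i$ are now deterministic. The $r_i$ are independent and centered, with bounded fourth moments and variances $\varsigma^2h_i$ for a constant $\varsigma>0$. By Lemma 1(i) and (6), the spectra of $A_w$ and $A_{\mathbf 1-w}$ are bounded above and below. Their intercept entries give the claimed bounds on $C$.

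By localization, both fits equal $\theta_*+O(\sqrt{d/n})$. Expanding gradients with Lemma 1(ii), and using $\lambda=o(\sqrt{nd})$, gives

$$\Delta_{\rm inf}=\Delta_0+o(\sqrt{d/n}),\qquad \Delta_0=A_{\mathbf 1}^{-1}\big(S_w-A_wA_{\mathbf 1}^{-1}S_{\mathbf 1}\big).$$

The vector $\Delta_0$ is centered, with covariance

$$\frac{\varsigma^2}n\,A_{\mathbf 1}^{-1}\big(A_w^{-1}+A_{\mathbf 1-w}^{-1}\big)^{-1}A_{\mathbf 1}^{-1},$$

whose eigenvalues are all of order $1/n$. It is the image of $(r_i)$ under a matrix of rank at most $d+1$ and squared norm $O(1/n)$. Thus $\operatorname{Var}\|\Delta_0\|^2=O(d/n^2)$, and $\|\Delta_0\|\asymp\sqrt{d/n}$ with probability tending to one.

Let $\bar H$ be the retained Hessian averaged over the segment between the two fits. Stationarity gives $\bar H\Delta=H\Delta_{\rm inf}$. Hence

$$A_{\mathbf 1-w}(\Delta-C\Delta_{\rm inf})=(A_{\mathbf 1}-CA_{\mathbf 1-w})\Delta_0+o(\sqrt{d/n}).$$

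The numbers $h_i\{1-C(1-w_i)\}$ are bounded and sum to zero, so Lemma 1(iii) gives $\|A_{\mathbf 1}-CA_{\mathbf 1-w}\|_F^2=o(d)$. By the covariance bound, the right side is $o(\sqrt{d/n})$. Therefore $\|\Delta-C\Delta_{\rm inf}\|=o(\|\Delta_{\rm inf}\|)$.

The test point is independent of both vectors. Chebyshev's inequality gives $\mathcal I^*(w)-C\,\mathcal I(w)=o(\|\Delta_{\rm inf}\|)$, and (5) gives $\|\Delta_{\rm inf}\|=O(|\mathcal I(w)|)$. ∎

**Proof of Theorem 1(b).** Suppose the class is $y=1$; the other case is symmetric. Let $e_0$ be the intercept direction. By Bayes' rule, the retained points follow the logistic model with parameter $\theta_*+\log(1-t)e_0$. By (4) and localization, $\Delta=\log(1-t)e_0+o(1)$. On the other hand,

$$\tfrac1n\textstyle\sum_iw_ig_i=-t\,\mathbb E[\sigma'(\theta_*^\top x)x]+o(1)=-t\,He_0/n+o(1),$$

so $\Delta_{\rm inf}=-te_0+o(1)$. Both error vectors are independent of the test point, so their inner products with it vanish. ∎

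**Proof of Theorem 1(c).** Least squares was treated in (1). For logistic regression, let $(\beta,b)$ minimize (2) and set $\bar\theta=\beta\theta_*$. We apply Lemma 2 with $z'=\sqrt d\,\xi$, which has Poincaré constant at most 2.

By (7), the mean curvature converges to $\mathbb E\sigma'(Z)$. Integrating out $y$ and $G$ gives $\nabla_\theta\mathcal L(\bar\theta,b)=\mathbb E[xF(\xi^\top z)]$, where

$$F(s)=-\sum_{y=\pm1}y\,\sigma(y\rho s)\,\mathbb E_U\Big[\big\{1-\phi\big(\sigma(-y\rho s)U/\bar h\big)\big\}\,\sigma(bU-\beta y\rho s)\Big].$$

Given $T$, removal means $U>T\bar h/\sigma(-y\rho s)$, and a Gaussian tail probability is Lipschitz in the logarithm of its threshold. Thus $F$ is bounded, and Lipschitz in $s$ and in $\log\bar h$. We may therefore replace $\bar h$ by its limit.

The function $F$ is odd, and $\mathbb E[GF(G)]=\partial_\beta J/\rho=0$. By (8), $\nabla_\theta\mathcal L(\bar\theta,b)\to0$. The same argument with (7) shows that $\partial_b\mathcal L(\bar\theta,b)\to\partial_bJ=0$, and that the $\delta$ of Theorem 2 converges to that of Section 4.2.

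These limits hold in probability over $\xi$. Applying Theorem 2 conditionally along subsequences gives $C=b/\delta$, and Proposition 1 gives the bounds. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 1. For the second, let $a$ be the list of influences and $a^*=(C_ja_j)_j$. Summing $(C_j-1)(C_{\max}-C_j)a_j^2\ge0$ gives

$$(1+C_{\max})\langle a,a^*\rangle\ge\|a^*\|^2+C_{\max}\|a\|^2\ge2\sqrt{C_{\max}}\,\|a\|\|a^*\|.$$

The list of actual effects differs from $a^*$ by $o(\|a\|)$. For the third claim, $t$ and $-\log(1-t)$ increase together, and both $\delta$ and $b$ in (1) increase strictly with $\phi$. ∎

### A.5 Arbitrary training sets and proportional dimension

**Proof of Proposition 2.** First perturb the thresholds by small independent Gaussians, and let $\phi_i$ be their distribution functions. The conditional mean of $\hat\theta(\mathbf 1-w)$ given $x_{\rm test}$ is multilinear in the probabilities $\phi_i(\mathcal I_i)$. Since $\operatorname{Cov}(x_{\rm test},\mathcal I_i)=g_i/n$, Gaussian integration by parts gives

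$$\mathbb E\,\mathcal I^*(w)=\frac1n\sum_i\mathbb E\big[\phi_i'(\mathcal I_i)\;g_i^\top(\theta_i^{\rm out}-\theta_i^{\rm in})\big].$$

Here $\theta_i^{\rm out}$ and $\theta_i^{\rm in}$ are the fits without and with point $i$, with the other weights given by $\mathbf 1-w$.

Adding their two optimality inequalities shows that point $i$ has at least as much loss at $\theta_i^{\rm out}$ as at $\theta_i^{\rm in}$. Hence $y_ix_i^\top(\theta_i^{\rm out}-\theta_i^{\rm in})\le0$. Since $g_i$ is a negative multiple of $y_ix_i$, every term is nonnegative. Dominated convergence removes the perturbation. ∎

**Proof of Proposition 3.** The joint law of the design matrix $X$ and the noise vector is invariant under rotations of $\mathbb R^n$. Given $(a,\hat r)$, the column space of $X$ is therefore the span of $a$ and a uniformly random $(d-1)$-dimensional subspace of $\{a,\hat r\}^\perp$.

Put $P=[\,a/\|a\|,\ \hat r/\|\hat r\|\,]$. Generate the random subspace by applying $I-PP^\top$ to $d-1$ independent standard Gaussian vectors. After restricting to the retained coordinates and rotating them, $P$ and these generators become

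$$\begin{pmatrix}\Gamma^{1/2}\\0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}(I-\Gamma)^{1/2}G_1\\G_2\end{pmatrix},$$

where $G_1$ and $G_2$ are independent standard Gaussian matrices with $2$ and $n'-2$ rows.

The new residual is $Pc$ plus a combination of the generators, with $c=(c_1,\|\hat r\|)$. Since $X^\top a=x_{\rm test}$, we have $\mathcal I^*(w)=\|a\|c_1$. Minimizing the retained sum of squares over the generators leaves $c^\top B^{-1}c$, where

$$B=\Gamma^{-1}+(\Gamma^{-1}-I)^{1/2}\,G_1(G_2^\top G_2)^{-1}G_1^\top\,(\Gamma^{-1}-I)^{1/2}.$$

Minimizing over $c_1$ gives $\mathcal I^*(w)=\|a\|\|\hat r\|B_{12}/B_{22}$.

The inverse-Wishart moment formulas give $G_1(G_2^\top G_2)^{-1}G_1^\top=\kappa I+O(n^{-1/2})$, with $\kappa=d/(n'-d)$. The matrix $P$ is distributed as an orthonormalized $n\times2$ Gaussian matrix, so the counting argument of Lemma 1(i) gives $\Gamma^{-1}=O(1)$. Thus

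$$B=(1+\kappa)\Gamma^{-1}-\kappa I+O(n^{-1/2}).$$

Substituting $\Gamma_{12}=-\mathcal I(w)/(\|a\|\|\hat r\|)$ and $\kappa/(1+\kappa)=d/n'$ yields the formula. The denominator lies in $(0,1)$ because $0<\det\Gamma\le\Gamma_{11}\le1$ and $d<n'$. ∎
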